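# Dimension-free convergence rates of a modified PRP conjugate gradient algorithm with nonmonotone line search for nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan and Wei applied a modified Polak–Ribière–Polyak (PRP) method with a nonmonotone line search to the Moreau–Yosida regularization, with parameter $\lambda$, of a convex function. Their convergence theorem gives no rate. We prove rates whose constants involve neither the dimension nor the size of the level sets. Let $s$ be the first trial step, $\sigma$ the Armijo constant and $\rho<1$ the averaging parameter, and suppose that the directions satisfy $\langle g_k,d_k\rangle\le-\|g_k\|^2$ and $\|d_k\|\le S\|g_k\|$ with $S>1$. If a minimizer exists and the proximal tolerances are $O(k^{-2})$, the error in the objective is $O(k^{-\nu_*})$, where
$$\nu_*=\frac{\sigma(1-\rho)}{\sigma(1-\rho)+S-1}.$$
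For this class of directions the exponent is exact when $s>2\lambda/S$, and no choice of the parameters gives an exponent above $1/S$. The PRP formula belongs to the class with $S=\sqrt5/2$, but it does better than the class when $s\le\lambda$. In that case, for every $\rho\in[0,1]$ and tolerances with summable square roots, the error is $o(1/k)$ and the iterates converge weakly to a minimizer, provided one exists.

**Keywords** Nonsmooth convex minimization · Conjugate gradient · Nonmonotone line search · Worst-case rate

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60

## 1 Introduction

We study the problem
$$\min_{x\in H}f(x),\tag{1.1}$$
where $H$ is $\mathbb R^n$ or any real Hilbert space, and $f:H\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. We write $f^*=\inf f$. For $\lambda>0$, the Moreau–Yosida regularization
$$F(x)=\min_{z\in H}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}\tag{1.2}$$
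is smooth and has the same infimum and minimizers as $f$. Smooth methods can therefore be applied to (1.1), at the price of solving (1.2) to some tolerance $\varepsilon_k$ at each iteration [6].

Conjugate gradient (CG) methods were used in this way by Yuan, Wei and Li [15] and by Yuan and Wei [14]. The algorithm of [14] combines a safeguarded form of the three-term direction of Zhang, Zhou and Li [17] with the line search of Zhang and Hager [16]. Its main theorem [14, Theorem 4.1] states that $\nabla F(x_k)\to0$ and that accumulation points are optimal. It assumes that $F$ is bounded below, that certain generalized Hessians are bounded, that $\varepsilon_k\to0$, and that $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$. The proof uses only two properties of the direction, namely sufficient descent and a trust region bound.

The rates we know for such methods need more than convexity, or a different algorithm.

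Jauny and Kumar [8] recently proved an R-linear rate for a spectral CG method on (1.2) when $f$ is strongly convex. Qian, Tao, Pan and Qi [11] treat Zhang–Hager type methods under the Kurdyka–Łojasiewicz property, and Gonzaga [7] treats strong descent methods on convex functions under a growth condition. For smooth problems, Das Gupta, Freund, Sun and Taylor [4] bound the worst case of the PRP method with exact line search on strongly convex functions. Karimi and Vavasis [9] obtain the optimal convex rate by combining CG with accelerated gradient steps.

A standard argument, used for instance in [2], gives an $O(1/k)$ bound for descent methods in terms of the radius of the initial level set. That radius may be infinite, and the distance from $x_0$ to a minimizer does not control it. Bounds in terms of this distance are available for variable metric methods when the variation of the metric is restricted [12]. For gradients with relative errors, the bounds in [13] concern the gradient norm in terms of the initial objective gap.

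This paper determines what sufficient descent and a trust region bound guarantee in terms of the initial distance, uniformly in the dimension. To our knowledge, the exponent that answers this question has not been identified before. The results are the following.

- For $\rho<1$, every $s>0$ and every direction rule with these two properties, the objective error is $O(k^{-\nu_*})$ when a minimizer exists and $\varepsilon_k=O(k^{-\omega})$ with $\omega>1+\nu_*$. Under the tolerance condition of [14], every exponent below $\nu_*$ is obtained (Theorem 4.1, Corollary 4.1).
- For this class of directions, $\nu_*$ cannot be increased when $s>2\lambda/S$. For no $s,\sigma,\rho$ can the exponent exceed $1/S$, the cosine of the largest angle allowed between $d_k$ and $-g_k$. The examples have a unique minimizer and unbounded iterates (Theorems 5.1 and 5.2).
- The PRP formula of [14] escapes this barrier when $s\le\lambda$. For all $\rho\in[0,1]$, if a minimizer exists and $\sum\sqrt{\varepsilon_k}<\infty$, the error is $o(1/k)$ and the iterates converge weakly (Theorem 4.2).

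Section 2 collects the tools from convex analysis, and Section 3 states the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2 Results from convex analysis

The following facts can be found in [1].

(i) $F$ is convex and differentiable, and $\nabla F(x)=(x-p(x))/\lambda$, where $p(x)$ solves (1.2).

(ii) For all $x,y\in H$,
$$\lambda\|\nabla F(x)-\nabla F(y)\|^2\le\langle\nabla F(x)-\nabla F(y),x-y\rangle,\tag{2.1}$$
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac1{2\lambda}\|y-x\|^2.\tag{2.2}$$
In particular, $\nabla F$ is $1/\lambda$-Lipschitz and $\|\nabla F(x)\|^2\le2(F(x)-f^*)/\lambda$.

(iii) (Opial's lemma [10].) Let $\Omega\subset H$ be nonempty. If $\|x_k-z\|$ converges for every $z\in\Omega$ and all weak accumulation points of $\{x_k\}$ lie in $\Omega$, then $x_k$ converges weakly to a point of $\Omega$.

Call $p$ an *$\varepsilon$-proximal point* of $x$ if
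$$\tilde F:=f(p)+\frac1{2\lambda}\|p-x\|^2\le F(x)+\varepsilon,$$
and put $g=(x-p)/\lambda$. The next estimates are due to Fukushima and Qi [6]. They follow from the strong convexity of the objective in (1.2), and so hold in any Hilbert space.

**Proposition 2.1** *With this notation, $\max\{f(p),F(x)\}\le\tilde F\le F(x)+\varepsilon$ and $\|g-\nabla F(x)\|\le\sqrt{2\varepsilon/\lambda}$.*

We also use a real form of Buzano's inequality [3].

**Proposition 2.2** *For all $g,d,v\in H$,*
$$\langle g,v\rangle\langle d,v\rangle\le\tfrac12\big(\|g\|\|d\|+\langle g,d\rangle\big)\|v\|^2.$$

*Proof* We may assume $\|v\|=1$. The vector $g'=2\langle g,v\rangle v-g$ has norm $\|g\|$, and $2\langle g,v\rangle\langle d,v\rangle=\langle g',d\rangle+\langle g,d\rangle$. □

## 3 Motivation and algorithm

At iteration $k$ the algorithm holds an $\varepsilon_k$-proximal point $p_k$ of $x_k$, with associated value $\tilde F_k$ and vector $g_k$. We write
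$$G_k=\nabla F(x_k),\qquad b_k=\sqrt{2\varepsilon_k/\lambda},$$
so that $\|g_k-G_k\|\le b_k$. Fix $S>1$. We consider all directions satisfying
$$\langle g_k,d_k\rangle\le-\|g_k\|^2,\qquad\|d_k\|\le S\|g_k\|.\tag{3.1}$$
A sufficient descent constant other than one reduces to this case by rescaling $d_k$ and the trial steps.

The PRP formula of [14] starts from $d_0=-g_0$ and sets
$$d_{k+1}=-g_{k+1}+\frac{\langle g_{k+1},y_k^*\rangle d_k-\langle g_{k+1},d_k\rangle y_k^*}{D_k},\qquad D_k=\max\{2\|d_k\|\|y_k^*\|,\|g_k\|^2\}.\tag{3.2}$$
Here $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $y_k^*=y_k+A_ks_k$ and
$$A_k=\max\Big\{0,\frac{\langle g_{k+1}+g_k,s_k\rangle+3(\tilde F_k-\tilde F_{k+1})}{\|s_k\|^2}\Big\}.$$
When $s_k=0$ we restart with $d_{k+1}=-g_{k+1}$. Restarts at other iterations are allowed too.

A direction satisfying (3.1) may point away from every minimizer. The distance to the solution set can then grow, which weakens the lower bound on the gradient that convexity provides. The exponent $\nu_*$ comes from balancing this growth against the decrease enforced by the line search.

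**Algorithm 3.1**

*Step 0.* Choose $x_0\in H$, $s>0$, $\lambda>0$, $\sigma\in(0,1)$, $\rho\in[0,1]$ and $\varepsilon_0\ge0$. Put
$$\bar\alpha=\min\Big\{s,\frac{(1-\sigma)\lambda}{2S^2}\Big\},$$
and choose $i_{\max}\in\mathbb N\cup\{\infty\}$ with $s2^{-i_{\max}}\le\bar\alpha$. Compute $p_0$, and set $E_0=1$, $J_0=\tilde F_0$, $k=0$.

*Step 1.* Choose $d_k$ satisfying (3.1), and choose $\varepsilon_{k+1}\in[0,\varepsilon_k]$.

*Step 2.* Let $\alpha_k$ be the first of the numbers $s2^{-i}$, $0\le i\le i_{\max}$, for which the $\varepsilon_{k+1}$-proximal point computed at $x_{k+1}=x_k+\alpha_kd_k$ gives
$$\tilde F_{k+1}\le J_k+\sigma\alpha_k\langle g_k,d_k\rangle.\tag{3.3}$$
If there is none, put $\alpha_k=0$ and $x_{k+1}=x_k$, and let $p_{k+1}$ be the better of $p_k$ and a new $\varepsilon_{k+1}$-proximal point of $x_k$.

*Step 3.* Put $E_{k+1}=\rho E_k+1$ and $J_{k+1}=(\rho E_kJ_k+\tilde F_{k+1})/E_{k+1}$. Increase $k$ by one and return to Step 1.

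**Remark** With (3.2) and $i_{\max}=\infty$, this is the algorithm of [14] whenever all its line searches terminate. The null step $\alpha_k=0$ only keeps the method defined when a tolerance fixed in advance is too coarse for the line search. We omit the stopping test $\|g_k\|<\epsilon$; the time at which it is met is bounded by (4.5) below.

## 4 Properties and global convergence

Replacing $f,s,\varepsilon_k,d_k$ by $\lambda f,s/\lambda,\lambda\varepsilon_k,\lambda d_k$, and $\lambda$ by $1$, leaves the iterates unchanged. *We therefore take $\lambda=1$ in all proofs.* The letter $C$ and the sign $\lesssim$ refer to constants that depend only on $\lambda,s,\sigma,\rho$ and $S$.

Put
$$\eta=\sigma(1-\rho),\qquad\nu_*=\frac{\eta}{\eta+S-1},\qquad\vartheta_0=\frac14\sqrt{(1-\sigma)\bar\alpha/\lambda},$$
$$\Delta_k=J_k-J_{k+1},\qquad t_k=J_k-F(x_k).$$
We call iteration $k$ *accurate* if $b_k\le2\vartheta_0\|g_k\|$.

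Our first lemma improves the bound $\|d_k\|\le2\|g_k\|$ of [14, Lemma 4.1].

**Lemma 4.1** *The direction (3.2) satisfies $\langle g_k,d_k\rangle=-\|g_k\|^2$ and $\|d_k+g_k\|\le\|g_k\|/2$. Hence (3.1) holds with $S=\sqrt5/2$. Moreover, $y_k^*$ may be replaced by $y_k$ in the numerator of (3.2).*

*Proof* The numerator is orthogonal to $g_{k+1}$, and it does not change when a multiple of $d_k$ is added to $y_k^*$. This gives the identity and the last assertion.

Now replace $y_k^*$ in the numerator by its component $y'$ orthogonal to $d_k$. By Bessel's inequality, the squared norm of the numerator is
$$\langle g_{k+1},y'\rangle^2\|d_k\|^2+\langle g_{k+1},d_k\rangle^2\|y'\|^2\le\|g_{k+1}\|^2\|d_k\|^2\|y'\|^2\le\tfrac14\|g_{k+1}\|^2D_k^2.$$
Finally, $d_k+g_k$ is orthogonal to $g_k$, so $\|d_k\|^2\le\frac54\|g_k\|^2$. □

**Lemma 4.2** *For all $k$, $\tilde F_k\le J_k$ and $\Delta_k\ge\eta\alpha_k\|g_k\|^2$. If iteration $k$ is accurate, then $\alpha_k>\bar\alpha/2$.*

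*Proof* Suppose $\tilde F_k\le J_k$, which is true for $k=0$. Then (3.3) also holds for a null step, so $\tilde F_{k+1}\le J_{k+1}\le J_k$. Furthermore,
$$\Delta_k=(J_k-\tilde F_{k+1})/E_{k+1},\qquad 1/E_{k+1}\ge1-\rho.\tag{4.1}$$
Together with (3.1) and (3.3), this proves the first two assertions.

One of the trial steps $\alpha$ lies in $(\bar\alpha/2,\bar\alpha]$. By (2.2) and Proposition 2.1, its trial value is at most
$$F(x_k)+\alpha\langle g_k,d_k\rangle+\alpha b_k\|d_k\|+\tfrac12\alpha^2\|d_k\|^2+\tfrac12b_k^2\le J_k+\alpha\langle g_k,d_k\rangle+\alpha^2\|d_k\|^2+b_k^2.$$
At an accurate iteration, each of the last two terms is at most $\frac12(1-\sigma)\alpha\|g_k\|^2$. So this step passes (3.3) if no larger one has been accepted. □

### 4.1 Arbitrary trial steps

The following assumption covers absolute and relative tolerances together.

**Assumption A** There are $\vartheta\in[0,\vartheta_0]$ and a nonincreasing sequence $e_k\ge0$ such that $b_k\le\vartheta\|g_k\|+e_k$ for all $k$ and
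$$\mathcal E:=\sum_{k\ge0}\frac{e_k}{(k+1)^{(1-\nu)/2}}<\infty,\qquad\text{where }\nu=\frac{\eta}{\eta+S-1+2S\vartheta}.$$

Since $e_k$ is nonincreasing,
$$e_k\le\mathcal E\,(k+1)^{-(1+\nu)/2}.\tag{4.2}$$

**Lemma 4.3** *Let $\rho<1$ and let Assumption A hold. At an accurate iteration, $\|g_k\|^2+b_k^2+t_k\lesssim\Delta_k$. At any other iteration, $\|g_k\|+b_k\lesssim e_k$ and $t_k\lesssim\Delta_k+e_k^2$.*

*Proof* In the accurate case, Lemma 4.2 gives $b_k^2\lesssim\|g_k\|^2\lesssim\Delta_k$. Otherwise $2\vartheta_0\|g_k\|<b_k\le\vartheta_0\|g_k\|+e_k$, so $\|g_k\|<e_k/\vartheta_0$ and $b_k\le2e_k$. In both cases (4.1), Proposition 2.1 and (2.2) give
$$t_k=(J_k-\tilde F_{k+1})+(\tilde F_{k+1}-F(x_{k+1}))+(F(x_{k+1})-F(x_k))\lesssim\Delta_k+b_k^2+\|g_k\|^2.\qquad\square$$

**Theorem 4.1** *Let $\rho<1$ and let Assumption A hold. For all $z\in H$ and $k\ge0$,*
$$J_k-F(z)\le C\,\frac{\|x_0-z\|^2+(J_0-F(z))_++\mathcal E^2}{(k+1)^\nu}.\tag{4.3}$$
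*If $z$ is a minimizer of $f$, then*
$$\max\{f(p_k),F(x_k)\}-f^*\le C\,\frac{\|x_0-z\|^2+\mathcal E^2}{(k+1)^\nu},\tag{4.4}$$
$$\min_{j\le k}\|g_j\|^2\le C\,\frac{\|x_0-z\|^2+\mathcal E^2}{(k+1)^{1+\nu}}.\tag{4.5}$$

*Proof* Put $\delta_j=J_j-F(z)$, a nonincreasing sequence. To prove (4.3) we may assume $\delta_k>0$. Let
$$M=\max_{j\le k}(j+1)^\nu\delta_j,\qquad Z=\|x_0-z\|+\sqrt{\delta_0}+\mathcal E,$$
and let the maximum be attained at $j=N$. We must show $M\lesssim Z^2$. This is clear if $N=0$, so let $N\ge1$. Define
$$q=\frac{S-1}2,\qquad r=\frac1\nu-1=\frac{2(q+S\vartheta)}\eta,\qquad W_j^2=\|x_j-z\|^2+\frac{sS^2}{\eta}\delta_j.$$

*Step 1: growth of the distance.* Fix $j<N$. Put $v=x_j-z$ and $X=\langle d_j,v\rangle_+/W_j$, so that $0\le X\le S\|g_j\|$. By Lemma 4.2, $\alpha_j^2\|d_j\|^2\le sS^2\Delta_j/\eta$. Hence $W_{j+1}^2\le W_j^2+2\alpha_j\langle d_j,v\rangle$, and so
$$W_{j+1}\le W_j+\alpha_jX.\tag{4.6}$$
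Convexity of $F$ gives $\langle g_j,v\rangle\ge\delta_j-t_j-b_jW_j$. Proposition 2.2 and (3.1) give $X\langle g_j,v\rangle/W_j\le q\|g_j\|^2$. Combining these with Assumption A, we obtain
$$\frac{\delta_j}{W_j}X\le(q+S\vartheta)\|g_j\|^2+S\|g_j\|\Big(\frac{t_j}{W_j}+e_j\Big).\tag{4.7}$$
We claim that
$$X\le(q+S\vartheta)\frac{\|g_j\|^2W_j}{\delta_j}+\frac{S^2}q\Big(\frac{t_j}{W_j}+e_j\Big).\tag{4.8}$$
If $\|g_j\|W_j/\delta_j\le S/q$, this follows from (4.7). Otherwise $X\le S\|g_j\|\le q\|g_j\|^2W_j/\delta_j$, and (4.8) holds again.

At an accurate iteration, $t_j/W_j\lesssim\Delta_j/\sqrt{\delta_j}$ by Lemma 4.3. At any other iteration, $X\le S\|g_j\|\lesssim e_j$. Thus (4.6), (4.8) and $\eta\alpha_j\|g_j\|^2\le\Delta_j$ give, in both cases,
$$W_{j+1}\le\Big(1+\frac{r\Delta_j}{2\delta_j}\Big)W_j+C\Big(\frac{\Delta_j}{\sqrt{\delta_j}}+e_j\Big).\tag{4.9}$$

*Step 2: a bounded product.* For $0\le u<1$ we have $(1-u)^{r/2}(1+ru/2)\le1$. Multiplying (4.9) by $\delta_{j+1}^{r/2}$ therefore gives
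$$\delta_{j+1}^{r/2}W_{j+1}\le\delta_j^{r/2}W_j+C\delta_j^{r/2}\Big(\frac{\Delta_j}{\sqrt{\delta_j}}+e_j\Big).$$
Since $r\nu=1-\nu$, we have $\delta_j^{r/2}\le M^{r/2}(j+1)^{-(1-\nu)/2}$. Also $\Delta_j/\sqrt{\delta_j}\le2(\sqrt{\delta_j}-\sqrt{\delta_{j+1}})$. Summation yields
$$\delta_j^{r/2}(W_j+e_j)\lesssim M^{r/2}Z\qquad(j\le N).\tag{4.10}$$

*Step 3: decrease of the objective.* For $j<N$ we have $\Delta_j\le\delta_j\lesssim W_j^2$. Convexity and Lemma 4.3 give
$$\delta_j\le t_j+\|G_j\|W_j\lesssim(\sqrt{\Delta_j}+e_j)(W_j+e_j).$$
By (4.10),
$$\delta_j^{1+r/2}\lesssim M^{r/2}Z(\sqrt{\Delta_j}+e_j).\tag{4.11}$$
At least $N/2$ indices satisfy $\lfloor N/2\rfloor\le j<N$, and the corresponding $\Delta_j$ sum to at most $\delta_{\lfloor N/2\rfloor}\le2M(N+1)^{-\nu}$. So one of these indices has $\Delta_j\le8M(N+1)^{-1-\nu}$. For this index,
$$\delta_j\ge\delta_N=M(N+1)^{-\nu},\qquad e_j\le2\mathcal E(N+1)^{-(1+\nu)/2},$$
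the second bound coming from (4.2). Because $\nu(1+r/2)=(1+\nu)/2$, the powers of $N+1$ cancel in (4.11). What remains is $M\lesssim Z(\sqrt M+Z)$, whence $M\lesssim Z^2$. This proves (4.3).

*Step 4: the case of a minimizer.* Here $J_0-f^*\le\frac12\|x_0-z\|^2+\frac12b_0^2$. Moreover $b_0\le\vartheta(\|x_0-z\|+b_0)+\mathcal E$ with $\vartheta\le1/4$. Hence (4.3) bounds $J_k-f^*$ by the right side of (4.4), and $\max\{f(p_k),F(x_k)\}\le J_k$ gives (4.4).

For (4.5), average $\|g_j\|^2\lesssim\Delta_j+e_j^2$ over $\lfloor k/2\rfloor\le j\le k$. Then use (4.2) and the bound on $J_{\lfloor k/2\rfloor}-f^*$. □

**Corollary 4.1** *Let $\rho<1$, and suppose that one of the following holds:*

(a) *$\varepsilon_k=O(k^{-\omega})$ for some $\omega>1+\nu_*$;*

(b) *$\varepsilon_k=o(\|g_k\|^2)$, which follows from the condition $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$ of [14].*

*Then $f(p_k)\to f^*$ and $F(x_k)\to f^*$, and every weak accumulation point of $\{x_k\}$ solves (1.1). If $f^*>-\infty$, then $\nabla F(x_k)\to0$. If a minimizer exists, then $f(p_k)-f^*=O(k^{-\nu_*})$ in case (a), and $f(p_k)-f^*=O(k^{-\nu})$ for every $\nu<\nu_*$ in case (b).*

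*Proof* In case (a), Assumption A holds with $\vartheta=0$ and $e_k=b_k$. In case (b), take any $\vartheta\in(0,\vartheta_0]$. Then $b_k\le\vartheta\|g_k\|$ from some index $k_1$ on, so we may take $e_k=b_0$ for $k<k_1$ and $e_k=0$ afterwards.

Since $z$ is arbitrary in (4.3), $J_k\to f^*$. The remaining assertions follow from the weak lower semicontinuity of $F$, fact (ii) of Section 2, and (4.4). □

### 4.2 The PRP formula with $s\le\lambda$

We now use the form of (3.2), and take $S=\sqrt5/2$. The aim is to show that, up to proximal errors, the total displacement is a *nonnegative* combination of negative gradients, even though single directions need not be.

**Lemma 4.4** *Let $s\le\lambda=1$ and let $d_k$ be given by (3.2). There are numbers $\theta_k,\beta_k$ and vectors $\zeta_k$ with $\|\zeta_k\|\lesssim b_k$ such that*
$$-d_{k+1}=(1+\theta_k)G_{k+1}-\theta_kG_k-\beta_kd_k+\zeta_k,\tag{4.12}$$
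$$|\beta_k|\le\tfrac14,\qquad\beta_k\ge-\tfrac58\alpha_k,\qquad-\tfrac12\le\theta_k\le\tfrac1{10}.\tag{4.13}$$
*Moreover, $\theta_k>0$ implies $\alpha_k>\frac45$.*

*Proof* At a restart, take $\theta_k=\beta_k=0$. Do the same if iteration $k$ is not accurate. In that case $\|g_k\|\lesssim b_k$, and the Lipschitz continuity of $\nabla F$ gives $\|G_{k+1}\|+\|d_{k+1}\|\lesssim b_k$.

In the remaining case $b_k\lesssim\|g_k\|$ and $\bar\alpha/2<\alpha_k\le1$. We drop the index $k$ and put $Y=G_{k+1}-G_k$. Then $\|y-Y\|\le2b$, and (2.1) gives
$$\|Y\|^2\le\alpha\langle Y,d\rangle,\qquad\|Y\|\le\alpha\|d\|.\tag{4.14}$$

We first bound $D$ from below. Since $A\ge0$ and $\langle Y,d\rangle\ge0$, we have $\|y^*\|\ge\|Y\|-2b$. By convexity and Proposition 2.1,
$$\tilde F_k-\tilde F_{k+1}\ge-\alpha\langle g_{k+1},d\rangle-\alpha b\|d\|-b^2/2.$$
Inserting this in the definition of $A$ gives
$$\langle y^*,d\rangle\ge-\langle g_{k+1},d\rangle-Cb\|g\|\ge\|g\|^2-\langle Y,d\rangle-C'b\|g\|.$$
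Consequently the number
$$D'=\max\big\{D,\ 2\|d\|\|Y\|,\ 2(\|g\|^2-\langle Y,d\rangle)\big\}$$
satisfies $\|g\|^2\le D\le D'\le D+Cb\|g\|$. Define
$$\theta=\frac{\langle g+Y,d\rangle}{D'},\qquad\beta=\frac{\langle g+Y,Y\rangle}{D'}.$$
These differ from $\langle g_{k+1},d\rangle/D$ and $\langle g_{k+1},y\rangle/D$ by at most $Cb/\|g\|$. Also $\|d\|+\|y\|\lesssim\|g\|$. Hence (3.2) and the last assertion of Lemma 4.1 give (4.12).

To prove the bounds, rescale the vectors so that $\|g\|=1$. Put $\ell=\|d\|\in[1,\sqrt5/2]$, $\varrho=\|Y\|$ and $\tau=\langle Y,d\rangle$. Then
$$0\le\tau\le\varrho\ell\le\alpha\ell^2\le\tfrac54\alpha,\qquad D'\ge\max\{1,\,2\varrho\ell,\,2(1-\tau)\}.$$

We have $\theta=(\tau-1)/D'\ge-\frac12$. If $\theta>0$, then $\tau>1$, so $\alpha>\frac45$ and $\theta\le(\tau-1)/(2\tau)\le\frac1{10}$.

By (4.14) and Lemma 4.1, $\langle g+Y,Y\rangle\le\langle g+d,Y\rangle\le\varrho/2$. Hence $\beta\le\frac14$.

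Finally, $-\beta\le\varrho(1-\varrho)/D'\le\frac14$. If $\beta<0$, then $\varrho<1$, and
$$\varrho(1-\varrho)\le\alpha\ell(1-\varrho)=\alpha\big[\ell(1-\varrho\ell)+(\ell-1)\varrho\ell\big]\le\alpha(\ell-\tfrac12)D'\le\tfrac58\alpha D'.\qquad\square$$

**Theorem 4.2** *Let $d_k$ be given by (3.2), with $s\le\lambda$, $\sigma\in(0,1)$ and $\rho\in[0,1]$. If $z$ is a minimizer of $f$, then for all $k$*
$$\max\{f(p_k),F(x_k)\}-f^*\le\frac C{k+1}\Big(\|x_0-z\|+\sum_{j\le k}\sqrt{\varepsilon_j}\Big)^2.\tag{4.15}$$
*If in addition $\sum_k\sqrt{\varepsilon_k}<\infty$, then the left side is $o(1/k)$, and $x_k$ converges weakly to a minimizer.*

*Proof* Put
$$R_k=\|x_k-z\|,\qquad Z_N=R_0+\sum_{k\le N}b_k,\qquad U_k=\langle G_k,x_k-z\rangle,\qquad V_k=-\langle d_k,x_k-z\rangle.$$
By convexity, $U_k\ge F(x_k)-f^*\ge0$. From (2.2), $\alpha_k\le1$ and $S^2=5/4$ we get
$$F(x_{k+1})\le F(x_k)-\tfrac14\alpha_k\|g_k\|^2+3b_k^2.\tag{4.16}$$
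At each iteration either $\alpha_k>\bar\alpha/2$ or $\|g_k\|\lesssim b_k$. Hence
$$\sum_{k\le N}(\|g_k\|^2+b_k^2)\lesssim Z_N^2.\tag{4.17}$$
Taking the inner product of (4.12) with $x_{k+1}-z$ gives
$$V_{k+1}-\beta_kV_k=(1+\theta_k)U_{k+1}-\theta_kU_k+\chi_k,\qquad|\chi_k|\lesssim\|g_k\|^2+b_k^2+b_kR_{k+1}.\tag{4.18}$$
Also $|V_0-U_0|\le b_0R_0$.

Fix $N$. Define $Q_{N+1}=0$ and $Q_k=\alpha_k+\beta_kQ_{k+1}$ for $k=N,\dots,0$. By (4.13) and backward induction, $\alpha_k/6\le Q_k\le4/3$. Summation by parts in (4.18) yields
$$\sum_{k\le N}\alpha_kV_k=\sum_{k\le N}c_kU_k+Q_0(V_0-U_0)+\sum_{k<N}Q_{k+1}\chi_k,$$
where $c_k=(1+\theta_{k-1})Q_k-\theta_kQ_{k+1}$ and $\theta_{-1}=0$.

If $\theta_k\le0$, then $c_k\ge Q_k/2\ge\alpha_k/12$. If $\theta_k>0$, then $\alpha_k>\frac45$, and
$$c_k\ge\tfrac12\big(\alpha_k-\tfrac13\big)-\tfrac2{15}\ge\alpha_k/8.$$
Now sum the identity
$$R_{k+1}^2=R_k^2-2\alpha_kV_k+\alpha_k^2\|d_k\|^2\tag{4.19}$$
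over $k\le N$ and use (4.17). This gives
$$R_{N+1}^2+\frac16\sum_{k\le N}\alpha_kU_k\lesssim Z_N^2+Z_N\max_{k\le N}R_k.$$
This holds for every $N$, and $Z_N$ is nondecreasing, so $\max_{k\le N+1}R_k\lesssim Z_N$. At an iteration that is not accurate, $U_k\lesssim b_kR_k$. Therefore
$$\sum_{k\le N}(F(x_k)-f^*)\le\sum_{k\le N}U_k\lesssim Z_N^2.\tag{4.20}$$

By (4.16), $F(x_N)\le F(x_k)+3\sum_{k\le i<N}b_i^2$ for $k\le N$. Since $b_i$ is nonincreasing, $\sum_{i\le N}(i+1)b_i^2\le Z_N^2$. Summing over $k\le N$ and using $f(p_N)\le F(x_N)+b_N^2/2$ proves (4.15).

Suppose now that $\sum b_k<\infty$. By (4.16) and (4.20), the sequence $F(x_k)-f^*+3\sum_{i\ge k}b_i^2$ is nonincreasing and summable. It is therefore $o(1/k)$, and it dominates the left side of (4.15).

Finally, $\{U_k\}$ and $\{|\chi_k|\}$ are summable and $|\beta_k|\le\frac14$, so (4.18) gives $\sum|V_k|<\infty$. By (4.19), $R_k$ converges. This holds for every minimizer $z$, and all weak accumulation points are minimizers. Opial's lemma completes the proof. □

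**Remark** The experiments in [14] use $s=\lambda=1$ and $\varepsilon_k=(k+2)^{-2}$, for which (4.15) gives $O(k^{-1}\log^2k)$.

The order $1/k$ in (4.15) cannot be improved uniformly in $f$, by the usual Huber example [5]. On the real line, (3.2) reduces to $d_k=-g_k$. For $f(x)=|x|/(2(sN+\lambda))$, $x_0=1$ and exact proximal points, the first $N$ steps all equal $s$, and $f(p_N)=1/(4(sN+\lambda))$.

## 5 Worst-case results

We now show that the exponent in Theorem 4.1 is the true one for the class (3.1) when $s>2\lambda/S$. In this section $\rho=1$ is allowed, in which case $\nu_*=0$.

### 5.1 An infinite-dimensional problem

**Theorem 5.1** *Let $S>1$, $s>0$, $\sigma\in(0,1)$, $\rho\in[0,1]$ and $a\in(\nu_*,1)$. Suppose that $s>2\lambda/S$ or that $a>1/S$. Then there are a continuous convex function $f$ on $\ell^2$ with unique minimizer $0$, a constant $c>0$, and a run of Algorithm 3.1 with the following properties:*

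(a) *all proximal points are exact, and $\alpha_k=s$ for all $k$;*

(b) *$\langle g_k,d_k\rangle=-\|g_k\|^2$ and $\|d_k\|\le S\|g_k\|$ for all $k$;*

(c) *$f(p_k)-f^*\ge c(k+1)^{-a}$ and $\|g_k\|^2\ge c(k+1)^{-1-a}$ for all $k$, and $\|x_k\|\to\infty$.*

*Proof* The function is a sum $f_1(v)+f_2(u)+f_3(\xi)$, so its regularization is the sum $F_1+F_2+F_3$ of the three regularizations. The first component moves away from the minimizer. The second oscillates, which uses up the slack in the line search. The third takes care of finitely many initial iterations.

We number the iterations $k=k_0,k_0+1,\dots$, with $k_0$ chosen below, and put $d_k=(x_{k+1}-x_k)/s$.

*Step 1: parameters.* Note that $S\nu_*<1$. If $a>1/S$, take $h=1$. Otherwise take any $h\in(S\nu_*,Sa)$. Put $\mu=(1-h)/(S-1)\ge0$. In both cases
$$h<Sa,\qquad h>\eta(1+\mu),\tag{5.1}$$
where the second inequality is equivalent to $h>S\nu_*$.

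Let $\gamma_k=k^{-1-a}$ and $m_k=\gamma_k-\gamma_{k+1}$. Define
$$L_k=s\sum_{j\ge k}\Big[(1+\mu)\gamma_j-\frac{S\mu}2\big(\gamma_j+\sqrt{\gamma_j\gamma_{j+1}}\big)\Big].\tag{5.2}$$
Then $L_k-L_{k+1}\sim sh\gamma_k$ and $L_k\sim(sh/a)k^{-a}$. Choose $k_0\ge1$ such that $L_k>\gamma_k$ for all $k\ge k_0$.

Since $m_i\sim(1+a)i^{-2-a}$ and $a<1$, comparison with an integral gives
$$\frac1{\gamma_k}\sum_{i\ge k}m_i\Big(\frac ik\Big)^{ja}\longrightarrow\frac{1+a}{1+a-ja}\qquad(j=0,1,2).\tag{5.3}$$

*Step 2: the first component.* Let $H_1$ be the space of sequences $(v(i))_{i\ge k_0}$ with $\|v\|^2=\sum m_iv(i)^2<\infty$, and let
$$f_1(v)=\sum_im_i|v(i)|.$$
This function is Lipschitz on $H_1$. Its regularization is $F_1(v)=\sum m_i\psi(v(i))$, where $\psi(t)=t^2/2$ for $|t|\le1$ and $\psi(t)=|t|-1/2$ otherwise. The gradient of $F_1$ in $H_1$ has coordinates $\psi'(v(i))$. Put
$$T_k=\sum_{i\ge k}m_i(i^a-k^a),\qquad P_k=\frac{L_k-\gamma_k}{T_k}>0,$$
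$$v_k(i)=\begin{cases}0,&i<k,\\1+P_k(i^a-k^a),&i\ge k.\end{cases}$$
By (5.3), $v_k\in H_1$. The gradient $\nabla F_1(v_k)$ is the indicator of $\{i\ge k\}$, and $f_1(v_k)=L_k$. Since $v_{k+1}(k)=0$,
$$\|\nabla F_1(v_k)\|^2=\gamma_k,\qquad F_1(v_k)=L_k-\frac{\gamma_k}2,\qquad\langle\nabla F_1(v_k),v_{k+1}-v_k\rangle=L_{k+1}-L_k.\tag{5.4}$$

We next estimate the length of the step. We have $T_k\sim a/k$ and
$$T_k-T_{k+1}=\gamma_{k+1}\big((k+1)^a-k^a\big)\sim a/k^2.$$
With $\kappa=sh/a^2$, it follows that
$$P_k\sim\kappa k^{1-a},\qquad\frac{P_{k+1}}{P_k}=1+\frac{1-a+o(1)}k.$$
Hence $P_{k+1}-P_k\sim\kappa(1-a)k^{-a}$ and $P_{k+1}(k+1)^a-P_kk^a\to\kappa$. For $i>k$ this gives
$$v_{k+1}(i)-v_k(i)=\kappa\Big[(1-a+o(1))\Big(\frac ik\Big)^a-1+o(1)\Big],$$
where the $o(1)$ terms do not depend on $i$. The coordinate $i=k$ changes by $-1$ and has weight $m_k=o(\gamma_k)$. By (5.3),
$$\frac{\|v_{k+1}-v_k\|^2}{s^2\gamma_k}\longrightarrow\frac{\kappa^2}{s^2}\big[(1-a^2)-2(1-a^2)+1\big]=\frac{h^2}{a^2}.\tag{5.5}$$

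*Step 3: the second component.* It is omitted if $\mu=0$. If $\mu>0$, then $a\le1/S$, so $s>2/S$ and $c_2:=2/(sS)<1$. On $\mathbb R$ take
$$f_2(u)=\frac{c_2u^2}{2(1-c_2)},\qquad F_2(u)=\frac{c_2u^2}2,\qquad u_k=\frac{(-1)^k\sqrt{\mu\gamma_k}}{c_2}.$$
Then
$$F_2'(u_k)=(-1)^k\sqrt{\mu\gamma_k},\qquad\frac{u_{k+1}-u_k}s=-(-1)^k\frac{S\sqrt\mu}2\big(\sqrt{\gamma_k}+\sqrt{\gamma_{k+1}}\big).\tag{5.6}$$

*Step 4: the conditions for large $k$.* Consider the first two components alone. By (5.2), (5.4) and (5.6),
$$\langle g_k,d_k\rangle=-(1+\mu)\gamma_k=-\|g_k\|^2\qquad\text{for every }k\ge k_0.$$
By (5.5), (5.6) and (5.1),
$$\frac{\|d_k\|^2}{\gamma_k}\longrightarrow\frac{h^2}{a^2}+S^2\mu<S^2(1+\mu).$$
Thus $\|d_k\|\le S\|g_k\|$ for large $k$.

Let $\Phi_k=F_1(v_k)+F_2(u_k)$. It differs from $L_k$ by a fixed multiple of $\gamma_k$, so $\Phi_k-\Phi_{k+1}\sim sh\gamma_k$. Let $J_k$ be the averages of these values, formed as in Step 3 of the algorithm, and put $\Lambda_k=J_k-\Phi_{k+1}$. Then
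$$\Lambda_{k+1}=(1-1/E_{k+1})\Lambda_k+\Phi_{k+1}-\Phi_{k+2}.$$
If $\rho<1$, then $1-1/E_k\to\rho$ and $\gamma_{k+1}/\gamma_k\to1$. Hence, by (5.1),
$$\frac{\Lambda_k}{\gamma_k}\longrightarrow\frac{sh}{1-\rho}>\sigma s(1+\mu).$$
If $\rho=1$, then $J_k$ is an arithmetic mean, so $J_k\sim\Phi_k/(1-a)$ and $\Lambda_k/\gamma_k\to\infty$. In both cases (3.3) holds with $\alpha_k=s$ for large $k$.

*Step 5: the third component.* Let $c_3=\min\{1/2,(1-\sigma)/s\}$. On $\mathbb R$ take
$$f_3(\xi)=\frac{c_3\xi^2}{2(1-c_3)},\qquad F_3(\xi)=\frac{c_3\xi^2}2,\qquad\xi_{k+1}=(1-sc_3)\xi_k,\quad\xi_{k_0}>0.$$
On this component the direction is the negative gradient, so the identity in (b) is preserved. Moreover,
$$F_3(\xi_k)-F_3(\xi_{k+1})=s(1-sc_3/2)(c_3\xi_k)^2>\sigma s(c_3\xi_k)^2.$$

The two quantities
$$S^2\|g_k\|^2-\|d_k\|^2\qquad\text{and}\qquad J_k-F(x_{k+1})-\sigma s\|g_k\|^2$$
are additive over the components. For every $k$, the third component contributes to each of them a positive multiple of $\xi_{k_0}^2$. Here we use $S>1$ and the fact that the averages of the decreasing values $F_3(\xi_k)$ are at least $F_3(\xi_k)$. By Step 4, the contribution of the first two components is negative for at most finitely many $k$. So for large $\xi_{k_0}$ both quantities are nonnegative for all $k\ge k_0$. This proves (a) and (b).

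Finally, $f^*=0$, and
$$f(p_k)\ge f_1\big(v_k-\nabla F_1(v_k)\big)=L_k-\gamma_k,\qquad\|g_k\|^2\ge\gamma_k,\qquad\|v_k\|\ge L_k/\sqrt{\gamma_k}\to\infty.$$
The product space is isometric to $\ell^2$, and renumbering the iterations from zero gives (c). □

### 5.2 Finite-dimensional problems

**Theorem 5.2** *Under the assumptions of Theorem 5.1 there is $c'>0$ with the following property. For every $N$ there are $n\le N+4$, a convex function $f:\mathbb R^n\to\mathbb R$ with unique minimizer $0$, a point $x_0\neq0$, and a run of Algorithm 3.1 whose first $N$ iterations satisfy (a) and (b), such that*
$$f(p_N)-f^*\ge c'\|x_0\|^2(N+1)^{-a}.$$

*Proof* In the preceding construction, restrict $f$ to the subspace on which $v(i)$ is an affine function of $i^a$ for $i\ge k_0+N$. Its dimension is at most $N+4$. It contains $x_k$ and $\nabla F(x_k)$ for $k_0\le k\le k_0+N$, and hence the proximal points of these iterates. The regularization of the restricted function therefore has the same values and gradients at these iterates. The first $N$ iterations are unchanged, and neither $c$ nor the norm of the starting point depends on $N$. □

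Thus, for $\rho<1$ and $s>2\lambda/S$, a dimension-free bound of the form (4.4) holds for the class (3.1) with exponent $\nu_*$ and with no larger exponent. For $\rho=1$ and the same $s$, it holds with no positive exponent. For arbitrary parameters, it holds with no exponent above $1/S$. In particular, Theorem 4.2 cannot be deduced from the descent identity and norm bound of Lemma 4.1 alone, since these allow no exponent above $2/\sqrt5$.

## 6 Conclusion

For $\rho<1$, we have strengthened the convergence theorem of [14] to a rate that is uniform in the dimension and needs no assumption on level sets or generalized Hessians. When $s>2\lambda/S$, its exponent is exact for the class of directions with sufficient descent and a trust region bound. It shows how the Armijo constant, the memory of the line search and the size of the trust region combine. For $s\le\lambda$, the PRP formula itself has the $O(1/k)$ rate of the gradient method, given a minimizer and summable $\sqrt{\varepsilon_k}$.

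Three questions remain open. Our lower bounds concern the class (3.1) and not the particular formula (3.2), whose exact exponent for $s>\lambda$ and $\rho<1$ we only locate in $[\nu_*,1]$. We prove no rate for (3.2) when $s>\lambda$ and $\rho=1$. For $s\le2\lambda/S$ and $\rho<1$, we only locate the exponent of the class in $[\nu_*,1/S]$.
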